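# Why Do Features Inflate? A Short Proof of Numerical Feature Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier becomes very confident, floating-point cross-entropy returns a zero gradient for the correct logit. Liu, Cao, Li and Zhou [1] showed that, under Neural Collapse, this error makes the mean classifier row and the mean feature grow exponentially in opposite directions. Their proof combines a weight-drift theorem, a projection formula, an orthogonality lemma and the spectral analysis of a block matrix. This paper gives a proof in a few lines. All incorrect-class gradients are equal, so each step multiplies a weighted sum and a weighted difference of the two means by scalars. The argument uses no projection, no approximation and no outside theorem. It also identifies the limiting direction and allows the residual probability mass to vary in time.

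## 1 Introduction

Long unregularized training with cross-entropy (CE) loss can produce recurring loss spikes, known as the *Slingshot Mechanism* [2]. Liu et al. [1] trace these spikes to *Softmax Collapse* (SC) [3], in which rounding erases the gradient of the correct logit and leaves the other gradients positive.

Their main result, *Numerical Feature Inflation* ($\mathcal{NFI}$) [1, Theorem 3.7], concerns a network with $K$ balanced classes in a Neural Collapse (NC) state. Let $\eta$ be the learning rate, and let $\epsilon$ be the probability mass on incorrect classes, whose variation is neglected. The theorem states that the classifier mean $W_G$ and the feature mean $\mu_G$ both grow like $(1+\eta\epsilon/\sqrt K)^t$, and that their cosine tends to $-1$.

The original proof treats the two means separately. For $W_G$, it estimates the residual mass and takes it to be nearly constant across samples. For $\mu_G$, it projects the feature gradient onto $W_G$, establishes an orthogonality property of ReLU features, and assumes that the other components cancel over a batch. It then expands the coupled system in eigenvectors.

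One observation replaces this preparation: *every incorrect logit of every sample has the same gradient*. Both updates are then plain sums, and averaging them shows that $\mu_G\mp\sqrt K\,W_G$ is multiplied by $1\pm\eta\epsilon/\sqrt K$ at each step.

This paper makes three contributions:

- We give a short and complete proof of $\mathcal{NFI}$ (Section 3.2).
- The same lines give the limiting vectors, for any learning rate and for time-varying $\epsilon$.
- We examine the hypotheses separately (Section 4). In particular, the geometric ones need to be assumed only at the first step.

## 2 Related Work

**Softmax Collapse and Loss Spikes.** Thilak et al. [2] reported the Slingshot Mechanism, and Prieto et al. [3] identified SC. The model, the feedback loop and the theorem studied here are due to Liu et al. [1]. Barron et al. [4] later gave a cross-entropy implementation that avoids SC, and Sun and Wang [5] studied when this repair affects training. We know of no earlier proof of $\mathcal{NFI}$ other than the one in [1].

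**Neural Collapse.** Papyan et al. [6] introduced NC. Our expression for logit gaps in terms of distances is the familiar calculation behind their nearest-class-center rule. Mixon et al. [7] introduced the unconstrained features model and studied an invariant subspace of its squared-loss dynamics. Dang et al. [8] described the minimizers of regularized CE with nonnegative features. Liu et al. use that description for their orthogonality lemma, whereas our proofs do not use it.

**Solvable Bilinear Dynamics.** Taking the sum and difference of two factors is a standard device, used for example by Ye and Du [9] in matrix factorization. Here the two combinations correspond to left eigenvectors of the block matrix in [1]. Zhou et al. [10] solved the unconstrained features flow for the unhinged loss, which is linear in the logits. Their solution also has exponential modes in which all features and classifier rows lie on one line. Our simplification comes from the uniform-gradient identity, which lets the standard device be applied directly to the SC update.

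## 3 The Mechanics of the Feedback Loop

### 3.1 Preliminaries

We work in the model of [1]. There are $K\ge2$ classes, with classifier rows $W_k\in\mathbb R^d$ and class-mean features $\mu_k\in\mathbb R^d$. Write

$$
W_G=\frac1K\sum_kW_k,\qquad \mu_G=\frac1K\sum_k\mu_k,\qquad W_k^*=W_k-W_G,\qquad \mu_k^*=\mu_k-\mu_G .
$$

A sample with feature $h$ has logits $z_k=\langle W_k,h\rangle$ and computed logit gradients $g_k$. As in [1, Appendix C], the classifier follows the mean gradient over a class-balanced batch of size $B$, and every feature follows its own gradient. With $\eta>0$, the simultaneous updates are

$$
W_k\leftarrow W_k-\frac\eta B\sum_{i=1}^B g_{i,k}\,h_i,\qquad h\leftarrow h-\eta\sum_k g_kW_k. \tag{1}
$$

**Definition 3.1 (Softmax Collapse [3]).** SC holds at step $t$ if, for each sample with label $r$, all margins $z_r-z_k$ with $k\neq r$ exceed the absorption threshold (a number greater than 1, about 16 in `float32`). The computed gradient is then

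$$
g_r=0,\qquad g_k=\kappa_t\,e^{z_k-z_r}\quad(k\ne r). \tag{2}
$$

The *residual mass* $\epsilon_t$ is the batch mean of $\sum_k g_k$.

The common factor $\kappa_t>0$ lets us treat two regimes together. Taking $\kappa_t=1$ gives the unmodified SC gradient. Choosing $\kappa_t$ so that $\epsilon_t\equiv\epsilon$ freezes the residual mass, which is how the proof in [1] implements the hypothesis that its change is negligible. We allow any choice that keeps $\epsilon_t$ bounded, as these two do.

**Definition 3.2 (Balanced Neural Collapse [1, 6]).** The model is in a balanced NC state if the following hold.

- **NC1:** Each feature equals its class mean.
- **NC2:** The $\mu_k^*$ form a simplex equiangular tight frame. Equivalently, $\|\mu_k-\mu_r\|$ has one value $D>0$ for all $k\ne r$.
- **NC3′:** For some $c>0$, we have $W_k^*=c\,\mu_k^*$ for all $k$.
- **Equal norms:** $\|\mu_1\|=\dots=\|\mu_K\|$.

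Liu et al. take equal norms as part of class balance [1, proof of Lemma C.1]. They further assume

$$
W_G\perp\operatorname{span}\{W_k^*\}, \tag{O}
$$

which Section 3.2 does not need. Proposition 4.1 confirms that equal norms also follow from their stated hypotheses.

### 3.2 Numerical Feature Inflation

**Lemma 3.3 (Uniform Gradients).** *Under SC and balanced NC, every incorrect logit of every sample has gradient $q_t=\epsilon_t/(K-1)$.*

*Proof.* For a sample of class $r$ and any $k\ne r$,

$$
z_k-z_r=c\,\langle\mu_k-\mu_r,\mu_r\rangle=\frac c2\left(\|\mu_k\|^2-\|\mu_r\|^2-D^2\right). \tag{3}
$$

The two norms cancel, so (2) gives the same value for all pairs $k\ne r$. Each sample has $K-1$ such entries. $\square$

Define

$$
a_t=\frac{\eta\epsilon_t}{\sqrt K},\qquad P_t=\prod_{s<t}(1+a_s),\qquad v=\frac12\left(\mu_G^{(0)}-\sqrt K\,W_G^{(0)}\right).
$$

In [1], the drift starts from an ordinary NC state of a ReLU network. There $W_G^{(0)}=0$, while $\mu_G^{(0)}$ is an average of distinct nonnegative vectors. Hence $v\ne0$ in that setting.

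**Theorem 3.4 (Numerical Feature Inflation).** *Suppose that SC and balanced NC hold at every step of (1), that $v\ne0$, and that $\sum_t\epsilon_t=\infty$. Then*

$$
\frac{\mu_G^{(t)}}{P_t}\to v,\qquad \frac{W_G^{(t)}}{P_t}\to-\frac v{\sqrt K},\qquad \cos\big(W_G^{(t)},\mu_G^{(t)}\big)\to-1. \tag{4}
$$

*In particular, if $\epsilon_t\equiv\epsilon>0$, then*

$$
\|\mu_G^{(t)}\|\sim\|v\|\left(1+\frac{\eta\epsilon}{\sqrt K}\right)^t,\qquad
\|W_G^{(t)}\|\sim\frac{\|v\|}{\sqrt K}\left(1+\frac{\eta\epsilon}{\sqrt K}\right)^t, \tag{5}
$$

*where $\sim$ means that the ratio tends to 1.*

*Proof.* By Lemma 3.3, on every balanced batch the update (1) reads

$$
W_k\leftarrow W_k-\frac{\eta q_t}{K}\sum_{r\ne k}\mu_r,\qquad
\mu_k\leftarrow\mu_k-\eta q_t\sum_{r\ne k}W_r. \tag{6}
$$

Averaging over $k$ gives $W_G\leftarrow W_G-\frac{\eta\epsilon_t}{K}\mu_G$ and $\mu_G\leftarrow\mu_G-\eta\epsilon_tW_G$. Thus

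$$
\mu_G\mp\sqrt K\,W_G\ \leftarrow\ (1\pm a_t)\big(\mu_G\mp\sqrt K\,W_G\big). \tag{7}
$$

Since the $a_s$ are positive and bounded with divergent sum,

$$
\prod_{s<t}\left(\frac{1-a_s}{1+a_s}\right)^2=\prod_{s<t}\left(1-\frac{4a_s}{(1+a_s)^2}\right)\to0 .
$$

Iterating (7) therefore gives

$$
\mu_G^{(t)}-\sqrt K\,W_G^{(t)}=2P_t\,v,\qquad \mu_G^{(t)}+\sqrt K\,W_G^{(t)}=o(P_t).
$$

Adding and subtracting yields the two vector limits in (4). They are nonzero and point in opposite directions, which gives the cosine limit and (5). $\square$

This completes the proof of [1, Theorem 3.7].

## 4 Analysis of the Hypotheses

The proof above does not use this section. Here we check that our formulation loses nothing from the original statement and that its hypotheses can be met.

**Initial Condition.** The condition $v\ne0$ is implicit in [1], whose proof needs a nonzero coefficient on the growing eigenvector. It cannot be removed. If $v=0$, then (7) gives $\mu_G=\sqrt K\,W_G$ at all times, so the cosine is $+1$ whenever it is defined.

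**Slowly Varying Residual Mass.** For a varying sequence $\epsilon_t$, (4) shows that the norms are asymptotically proportional to $(1+\eta\epsilon/\sqrt K)^t$ exactly when $P_t$ is. This holds whenever $\epsilon>0$ and $\sum_t|\epsilon_t-\epsilon|<\infty$, because $\log(1+x)$ is 1-Lipschitz on $[0,\infty)$. If we know only that $\epsilon_t\to\epsilon>0$, the $t$-th roots of both norms still tend to $1+\eta\epsilon/\sqrt K$.

**Equal Norms.** This clause appears in the proof in [1], though not in the theorem statement. It places no further restriction on the trajectories considered there.

**Proposition 4.1.** *If SC, NC1, NC2, NC3′ and (O) hold at two consecutive steps, then the class means have equal norms at the first of them.*

The proof is in Appendix A.1.

**Persistence of the Geometry.** The geometry need not be assumed along the whole trajectory. The next result also recovers the alignment of individual features, a further claim in [1, Appendix C.3.3], for $K\ge3$.

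**Proposition 4.2.** *Suppose that SC, balanced NC and (O) hold at step 0.*

1. *They hold at every step.*
2. *If $K\ge3$, $v\ne0$ and $\sum_t\epsilon_t=\infty$, then $h^{(t)}/P_t\to v$ for every feature $h$.*
3. *If $\kappa_t\equiv1$, then $\sum_t\epsilon_t=\infty$ and $\epsilon_t\to0$.*

The proof is in Appendix A.2. An admissible initial state with $v\neq0$ is $\mu_k=Re_k$ and $W_k=\mu_k^*$, where the $e_k$ are coordinate vectors and $R$ is large.

Part 3 explains the role of freezing $\epsilon$. With the unmodified SC gradient and $v\neq0$, the two means still diverge and become anti-parallel, but $P_t^{1/t}\to1$. In an exactly collapsed state, exponential growth for all time therefore relies on the frozen-$\epsilon$ idealization.

## 5 Conclusion

Neural Collapse makes the gradients that survive Softmax Collapse uniform. The two global means then reduce to two vectors, each multiplied by a scalar at every step. The larger scalar gives the growth rate of $\mathcal{NFI}$, and its dominance gives the anti-parallel alignment.

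**Limitations.** Like the theorem in [1], our result concerns gradient descent on freely moving features in an exact NC state. The update (1) does not enforce nonnegativity of the features, and it models no rounding error other than SC. We make no claim about Adam or about the timing of loss spikes.

## Appendix A: Proofs for Section 4

### A.1 Proof of Proposition 4.1

Primes denote quantities at the second step. Identity (3) remains available because its derivation does not use equal norms.

**Three or More Classes.** Put

$$
p_k=e^{c\|\mu_k\|^2/2},\qquad \theta=\eta\kappa_te^{-cD^2/2},\qquad u=\sum_kp_kW_k .
$$

By (1)–(3), we have $\mu_r'=\mu_r+\theta W_r-\theta u/p_r$. For $x\in\mathbb R^K$ with $\sum_rx_r=0$, write $Mx=\sum_rx_r\mu_r$ and $\ell(x)=\sum_rx_r/p_r$. By NC3′,

$$
M'x=\lambda Mx-\theta\,\ell(x)\,u,\qquad \lambda=1+\theta c .
$$

NC2 gives $\langle\mu_r^*,\mu_k^*\rangle=\frac{D^2}{2}(\delta_{rk}-\frac1K)$. Hence $\|Mx\|^2=\frac{D^2}2\|x\|^2$, and likewise for $M'$. Using (O), we also have $\langle Mx,u\rangle=\frac{cD^2}{2}\langle x,p\rangle$. Taking squared norms in the formula for $M'x$ gives

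$$
\tfrac12\big(D'^2-\lambda^2D^2\big)\|x\|^2=\theta\,\ell(x)\Big(\theta\|u\|^2\ell(x)-\lambda cD^2\langle x,p\rangle\Big).
$$

Since $K\ge3$, some nonzero zero-sum $x$ has $\ell(x)=0$. So $D'=\lambda D$, and the right side vanishes for every zero-sum $x$. If $p_i<p_j$, then $x=e_i-e_j$ has $\ell(x)>0$ and $\langle x,p\rangle<0$, which makes the right side positive. Hence all $p_k$ are equal, and so are the norms.

**Two Classes.** Put $u=\mu_1-\mu_2$ and $w=W_G$. The two margins are $m_1=c\langle u,\mu_1\rangle$ and $m_2=-c\langle u,\mu_2\rangle$, so $m_1-m_2=c(\|\mu_1\|^2-\|\mu_2\|^2)$.

Suppose that the norms differ. After relabeling, SC gives $1<m_1<m_2$. Let $s_r=\kappa_te^{-m_r}$. Then $\delta=s_1-s_2>0$. Also $s_1m_1>s_2m_2$, since $me^{-m}$ strictly decreases for $m\ge1$. With $\lambda=1+\eta c(s_1+s_2)/2$, the update (1) and NC3′ give

$$
u'=\lambda u-\eta\delta w,\qquad
c'u'=cu+\frac\eta2(s_1\mu_1-s_2\mu_2),\qquad
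w'=w-\frac\eta4(s_1\mu_1+s_2\mu_2).
$$

By (O), $\langle w,\mu_1\rangle$ and $\langle w,\mu_2\rangle$ have a common value $\sigma$. Pairing the first two identities with $w$ gives $\sigma=-2c'\|w\|^2\le0$. The third then gives

$$
\langle w',w\rangle\ge0,\qquad \langle w',u\rangle=-\frac{\eta}{4c}(s_1m_1-s_2m_2)<0 .
$$

Thus $\langle w',u'\rangle=\lambda\langle w',u\rangle-\eta\delta\langle w',w\rangle<0$, which contradicts (O) at the second step. $\square$

### A.2 Proof of Proposition 4.2

**Part 1.** Assume the conditions at step $t$. Features of one class receive the same update, so NC1 persists. Subtracting the means from (6) gives

$$
W_k^*\leftarrow W_k^*+\frac{\eta q_t}K\mu_k^*,\qquad \mu_k^*\leftarrow\mu_k^*+\eta q_tW_k^*. \tag{8}
$$

By NC3′, each centered family is rescaled by a common factor greater than 1. This preserves NC2, NC3′ and the space $S=\operatorname{span}\{\mu_k^*\}$.

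Under NC2, equal norms are equivalent to $\mu_G\perp S$. Indeed,

$$
\|\mu_k\|^2=\|\mu_G\|^2+2\langle\mu_G,\mu_k^*\rangle+\|\mu_k^*\|^2,
$$

where only the middle term depends on $k$, and these terms sum to zero. Both global means therefore lie in $S^\perp$. The new means are linear combinations of the old ones, so equal norms and (O) persist.

By (3), the common margin is $\gamma_t=cD^2/2=\frac K{K-1}\|W_k^*\|\|\mu_k^*\|$. It increases under (8), so SC persists.

**Part 2.** Let $x_t=\|\mu_k^*\|$, $y_t=\sqrt K\|W_k^*\|$ and $b_t=a_t/(K-1)$. By (8) and NC3′,

$$
x_{t+1}=x_t+b_ty_t,\qquad y_{t+1}=y_t+b_tx_t,\qquad x_t+y_t=(x_0+y_0)\prod_{s<t}(1+b_s). \tag{9}
$$

For $K\ge3$ we have $b_s\le a_s/2$, so

$$
\frac{x_t}{P_t}\le(x_0+y_0)\prod_{s<t}\left(1-\frac{a_s}{2(1+a_s)}\right)\to0 .
$$

A feature of class $k$ equals $\mu_G+\mu_k^*$, so (4) gives the claim.

**Part 3.** Here $\epsilon_t=(K-1)e^{-\gamma_t}$, with $\gamma_t=\frac{\sqrt K}{K-1}x_ty_t$. If $\sum_t\epsilon_t$ were finite, (9) would bound $\gamma_t$. Then $\epsilon_t$ would be bounded away from zero, a contradiction. So the sum diverges. By (9), $y_t\ge y_0>0$ and $x_t\ge y_0\sum_{s<t}b_s\to\infty$. Therefore $\gamma_t\to\infty$ and $\epsilon_t\to0$. $\square$
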